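\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}

\title{Error Feedback Settles the Order of Vanishing\\ of Littlewood Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial with $n$ coefficients, all equal to $\pm1$, can vanish to order $\log_2 n$ at $x=1$, by a construction of Prouhet from 1851. An arithmetic argument of Boyd limits the order to $O(\log^2 n/\log\log n)$. Finding the true order of magnitude is an old problem, which also arises for spectral-null codes and for partitions with equal power sums.

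We show that Boyd's argument is sharp, including its constant: the largest order attained with at most $n$ coefficients is $(1+o(1))\log^2 n/\log\log n$. Equivalently, the shortest interval of integers that splits into two sets with equal power sums in all degrees below $k$ has length $\exp\big((1+o(1))\sqrt{(k\log k)/2}\big)$. Earlier constructions had length exponential in $k$. The signs are produced by a sign operator with error feedback, and two further rounds of feedback remove the stored error exactly.
\end{abstract}

\section{Introduction}

A \emph{Littlewood polynomial} of length $N$ is a polynomial
\[
 P(x)=\sum_{i=0}^{N-1}q_ix^i,\qquad q_i\in\{-1,1\}.
\]
Its \emph{order} is the multiplicity of its zero at $x=1$. The order is at least $k$ exactly when $\sum_i q_i\,i^j=0$ for $0\le j<k$, that is, when the signs split $\{0,\dots,N-1\}$ into two sets with equal power sums in these degrees. Let $m(N)$ be the largest order at length $N$, and put
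\[
 m^*(n):=\max_{N\le n}m(N),\qquad N^*(k):=\min\{N: m(N)\ge k\}.
\]
All logarithms are natural unless a base is shown.

The classical example is the Prouhet--Thue--Morse polynomial \cite{prouhet}
\[
 (1-x)(1-x^2)(1-x^4)\cdots(1-x^{2^{k-1}}),
\]
which has length $2^k$ and order $k$. Together with an argument of Boyd \cite{boyd}, it gives
\[
 \lfloor\log_2 n\rfloor\ \le\ m^*(n)\ \le\ O\Big(\frac{\log^2 n}{\log\log n}\Big).
\]
Closing this gap is one of the open problems in Borwein's book \cite{borwein}; see also \cite{bek}. To our knowledge it was not known whether $m^*(n)=O(\log n)$. We show that the upper bound is the truth.

\paragraph{Error feedback.}
Karimireddy, Rebjock, Stich and Jaggi \cite{krsj} repair sign-based gradient descent by storing the error of the sign operator and adding it to the next input. Their analysis has two parts. First, the iterate corrected by the stored error lies exactly in a prescribed linear space, the span of the gradients, however biased the compressor is. Second, the stored error stays bounded.

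We also need a sign vector in a prescribed linear space, the multiples of $(1-x)^k$. We use Algorithm~\ref{alg:ef}, in which a filter $F$ distributes each error over later steps. The choice $F=1-x$ gives the recursion of \cite{krsj}.

\begin{algorithm}[t]
\caption{Error feedback with a filter}\label{alg:ef}
\begin{algorithmic}[1]
\State \textbf{Input:} real polynomials $Y=\sum_i y_ix^i$ and $F=1+\sum_{j\ge1}F_jx^j$, horizon $T$, compressors $\cC_i$
\For{$i=0,\dots,T-1$}
 \State $p_i:=y_i-\sum_{s<i}F_{i-s}\,e_s$ \hfill $\triangleright$ \emph{feed back past errors}
 \State $q_i:=\cC_i(p_i)$ \hfill $\triangleright$ \emph{emit a coefficient}
 \State $e_i:=p_i-q_i$ \hfill $\triangleright$ \emph{store the new error}
\EndFor
\State \textbf{Output:} $\tilde Q:=Y-F\cdot\sum_{i<T}e_ix^i$
\end{algorithmic}
\end{algorithm}

A bounded error suffices in optimization, but here the final error must be zero. This is where the tolerance for bias matters. We overrule the sign operator at a sparse set of positions and write symbols of our choice there. Feedback compensates for these symbols. At the end we flip some of them to cancel the error that remains.

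\paragraph{Contributions.}
\begin{enumerate}
\item We prove a transfer theorem. A product of $k$ binomials $1-x^a$ with coefficient $\ell_1$-norm $L$ yields Littlewood polynomials of order at least $k$, at every length somewhat larger than $L$ that passes a parity test (Theorem~\ref{thm:transfer}).
\item We deduce that $m^*(n)\sim\log^2n/\log\log n$, or equivalently $\log N^*(k)\sim\sqrt{(k\log k)/2}$ (Theorem~\ref{thm:main}).
\item We show that the Prouhet--Thue--Morse polynomial is eventually suboptimal even at its own length: $m(2^j)\sim j\log_3 4\approx1.26\,j$ (Theorem~\ref{thm:two}).
\item We show that the asymptotic formula for $m^*(n)$ also holds for partitions into any fixed number of classes (Theorem~\ref{thm:classes}).
\end{enumerate}

\section{Significance and Related Work}

\paragraph{Relation to equal power sums.}
Answering a question of Byrnes, Boyd \cite{boyd} showed that $N^*(6)=48<2^6$. Further small cases were settled by computation \cite{bg,bgpw}; for instance $N^*(9)=192$. Golan \cite{golan} studies partitions into more than two classes. All general constructions that we know have length exponential in $k$. If zero coefficients are allowed, the problem is very different: the best order lies between constant multiples of $\sqrt{n/\log n}$ and $\sqrt n$ \cite{bp,bek}. We use one such polynomial as a tool.

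\paragraph{Relation to spectral-null codes.}
Littlewood polynomials of order at least $k$ are the words of a $k$th-order spectral-null code \cite{rsv}. Freiman and Litsyn \cite{fl} count these words when $k$ is fixed and the length tends to infinity through the admissible values. Our results determine, on the logarithmic scale, the first length at which the code is nonempty.

\paragraph{Error feedback.}
In learning, error feedback goes back to \cite{seide}. Feedback through longer filters is the principle of sigma--delta modulation \cite{dd,gun03}. G\"unt\"urk \cite{gun05} used it to build infinite $\pm1$ power series that decay very quickly as $x\to1$. That construction does not terminate in a polynomial. Combining feedback with stochastic rounding and a martingale bound, as in our Lemma~\ref{lem:bounded}, is also known; see for example \cite{chee}. Reserving positions for a final correction is the absorption method of combinatorics \cite{rrs}, and is used in encoders for low-order spectral nulls \cite{ser}. The new step is to join these tools by a round of feedback with an integer filter, which turns a real error into a small integer error of the correct parity.

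\paragraph{Products with small coefficients.}
Erd\H{o}s and Szekeres \cite{es} asked how small a product of $k$ binomials $1-x^a$ can be. We need a small product whose exponents also have a small least common multiple. We obtain one from Atkinson's example \cite{atkinson} by rounding fractional multiplicities at random, an idea used for the Erd\H{o}s--Szekeres problem in \cite{odlyzko,kol}.

\section{Counterexamples to Exact Cancellation}

We first look at what prevents a high order. Nothing in this section is new, but it shows what the construction has to do. Write $U_N:=1+x+\dots+x^{N-1}$.

\paragraph{Counterexample 1.}
Run Algorithm~\ref{alg:ef} with $Y=0$, $F=1-x$ and $\cC_i=\sign$, where $\sign(0)=1$. The emitted signs alternate. For even $T$ the output is $(1-x^T)/(1+x)$, which has order one. So we need a filter with a multiple zero at $1$.

No choice of filter can overcome the next two obstructions.

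\paragraph{Counterexample 2.}
Let $N=2^vN'$ with $N'$ odd. Modulo $2$, every Littlewood polynomial of length $N$ equals $U_N$, and $(1+x)U_N=(1+x^{N'})^{2^v}$. Thus $1$ is a root of $U_N$ over $\mathbb F_2$ of multiplicity exactly $2^v-1$, and $m(N)\le 2^v-1$.

\paragraph{Counterexample 3.}
Let $3\nmid N$, and let $P$ have length $N$ and order $k\ge1$. Some residue class modulo $3$ contains an odd number of positions, so $P$ does not vanish at a primitive cube root of unity $\omega$. The positive integer $|P(\omega)|^2$ is divisible by $|1-\omega|^{2k}=3^k$. Hence $3^k\le N^2$.

The last example extends to every prime.

\begin{theorem}[Boyd \cite{boyd}]\label{thm:boyd}
If the prime $\ell$ does not divide $N$, then $m(N)\le\dfrac{\ell-1}{\log\ell}\,\log N$.
\end{theorem}

\begin{remark}
An order much larger than $\log N$ is therefore possible only if $N$ is divisible by all small primes. A successful construction has to use this divisibility. Ours uses it only to verify Assumption~\ref{asm:parity} below.
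\end{remark}

\section{Exact Cancellation with Error Feedback}

We work with the multiples of a polynomial $H$ that is itself a multiple of $(1-x)^k$.

\begin{assumption}[Pure product]\label{asm:product}
$H(x)=\prod_{h=1}^k(1-x^{a_h})$, where $k\ge1$ and the $a_h$ are positive integers. Its degree is $D$, and the sum of the absolute values of its coefficients is $L$.
\end{assumption}

\begin{assumption}[Parity]\label{asm:parity}
$H$ divides $U_N$ in $\mathbb F_2[x]$.
\end{assumption}

The output $\tilde Q$ of Algorithm~\ref{alg:ef} plays the role of the error-corrected iterate of \cite{krsj}. For any compressors, $\tilde Q-Y$ is a multiple of $F$, and comparing coefficients gives
\begin{equation}\label{eq:virtual}
 \tilde Q_i=p_i-e_i=q_i\quad(i<T),\qquad
 \tilde Q_i=y_i-\sum_{s<T}F_{i-s}\,e_s\quad(i\ge T).
\end{equation}
For $Y=0$, the output thus consists of the emitted symbols followed by a tail of errors that have not yet been used.

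The polynomial $H$ is too large to serve as a filter for the sign operator. It has a real multiple that is much smaller.

\begin{lemma}[Small filter]\label{lem:filter}
Under Assumption~\ref{asm:product}, for every $\beta\in(0,1]$ there is a multiple $A=1+\sum_{j=1}^SA_jx^j$ of $H$ in $\R[x]$ with
\[
 \sum_{j=1}^S A_j^2\le\beta^2,\qquad D\le S\le 33\,k^2D/\beta^4 .
\]
\end{lemma}

With this filter the error stays bounded even when some of the symbols are dictated in advance.

\begin{lemma}[Bounded error with prescribed signs]\label{lem:bounded}
Let $N\ge3$, take $A$ from Lemma~\ref{lem:filter} with $\beta^2=1/(64\log N)$, and suppose $T:=N-S\ge1$. Prescribe arbitrary signs on a subset of $\{0,\dots,T-1\}$ whose elements are more than $S$ apart. Then $H$ has a real multiple $\tilde Q$ of degree less than $N$ such that
\begin{enumerate}
\item[(i)] its first $T$ coefficients are $\pm1$ and agree with the prescribed signs, and
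\item[(ii)] its last $S$ coefficients lie in $[-1,1]$.
\end{enumerate}
\end{lemma}

A second round of feedback, now with $H$ itself as the filter, makes the tail integral.

\begin{lemma}[Odd tail]\label{lem:odd}
Under Assumptions~\ref{asm:product} and~\ref{asm:parity}, let $\tilde Q$ be as in Lemma~\ref{lem:bounded}. Then $H$ has a multiple $Z$ of degree less than $N$, with the same first $T$ coefficients as $\tilde Q$, all of whose $N$ coefficients are odd integers of absolute value at most $L+1$.
\end{lemma}

We can now state the transfer theorem. Complete proofs of all statements are in the appendix.

\begin{theorem}[From pure products to signs]\label{thm:transfer}
Suppose that Assumptions~\ref{asm:product} and~\ref{asm:parity} hold, that $N\ge3$, and that
\begin{equation}\label{eq:size}
 N\ \ge\ 2^{43}\,k^{10}D^2\,L\,\log^4N .
\end{equation}
Then $m(N)\ge k$.
\end{theorem}

\begin{proof}[Proof Sketch]
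After Lemmas~\ref{lem:bounded} and~\ref{lem:odd}, only the last $S$ coefficients can differ from $\pm1$. Each needs at most $L/2$ corrections of size $2$. We feed these corrections back into the earlier coefficients.

By the pigeonhole principle there is a short polynomial $G$ of order at least $k$ with coefficients in $\{-1,0,1\}$ and $G(0)=1$. Subtracting $\pm2x^iG(x^{-d})$ corrects coefficient $i$ and keeps the order at least $k$, for any spacing $d$. If the other positions involved carry the right signs, the subtraction merely flips them. We do not know in advance which corrections will be needed, so we reserve positions for all $SL$ possible ones, each with its own spacing. Condition~\eqref{eq:size} leaves room for this, and Lemma~\ref{lem:bounded} lets us prescribe the signs there.
\end{proof}

\begin{remark}\label{rem:plain}
Take $H=(1-x)^k$, so that $D=k$ and $L=2^k$. For $N\ge3$ with $N\ge2^{k+43}k^{12}\log^4N$, Theorem~\ref{thm:transfer} and Counterexample~2 show that $m(N)\ge k$ if and only if $N$ is divisible by a power of two larger than $k$. This gives an explicit threshold for the existence statement in \cite{fl}. By Counterexample~3, any such threshold is exponential in $k$.
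\end{remark}

\begin{remark}
Condition~\eqref{eq:size} is linear in $L$, and its other factors are $N^{o(1)}$ in the applications below. This is why the leading constants come out sharp.
\end{remark}

\section{Optimal Order of Vanishing}

It remains to choose $H$.

\subsection{Lengths up to $n$}

Allowing larger exponents $a_h$ reduces $L$, but forces $N$ to have more divisors. The following lemma quantifies the first effect.

\begin{lemma}[Small pure product]\label{lem:product}
For all integers $k\ge1$ and $t\ge2$ there is a pure product with between $k$ and $k+2t$ factors, all with exponents less than $t$, such that
\[
 \log L\ \le\ \frac{(k+t)\log t}{t-1}+2\sqrt t\,\log^{3/2}\!\big(2t(k+2t)\big).
\]
\end{lemma}

For this product, the parity condition holds when $N$ is a suitable multiple of $\operatorname{lcm}(1,\dots,t-1)\approx e^t$. The size condition asks roughly for $\log N\ge k\log t/(t-1)$, which is the inequality of Theorem~\ref{thm:boyd} with $t$ in place of $\ell$. Taking $t\approx\log n$ therefore matches the upper bound.

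\begin{theorem}[Optimal order]\label{thm:main}
For every fixed $B>0$, as $n\to\infty$,
\[
 m^*(n)=\frac{\log^2n}{\log\log n}\Big(1+O\big((\log\log n)^{-B}\big)\Big).
\]
Consequently $\log N^*(k)\sim\sqrt{(k\log k)/2}$ as $k\to\infty$.
\end{theorem}

\subsection{Powers of two}

When $N=2^j$, Assumption~\ref{asm:parity} allows only exponents that are powers of two. We take for $H$ a power of a short Prouhet--Thue--Morse polynomial. The result matches Counterexample~3.

\begin{theorem}[Optimal order at length $2^j$]\label{thm:two}
As $j\to\infty$,
\[
 j\log_34-O(\sqrt j)\ \le\ m(2^j)\ \le\ j\log_34 .
\]
\end{theorem}

\subsection{More than two classes}

Prouhet's construction splits $b^k$ consecutive integers into $b$ classes with equal power sums in all degrees below $k$. Let $m_b^*(n)$ be the largest $k$ for which some $\{0,\dots,N-1\}$ with $1\le N\le n$ has such a partition. Feeding back vector-valued errors gives the same answer for every $b$.

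\begin{theorem}[Any number of classes]\label{thm:classes}
For every fixed $b\ge2$, the formula of Theorem~\ref{thm:main} holds with $m_b^*(n)$ in place of $m^*(n)$.
\end{theorem}

\section{Conclusion}

The largest order of vanishing at $1$ of a Littlewood polynomial of length at most $n$ is asymptotic to $\log^2n/\log\log n$. Boyd's obstruction from roots of unity is thus the only one that matters to leading order. Error feedback confines the error to a short tail while allowing some signs to be fixed in advance, and those signs then absorb the tail. Our constants are large, so the method does not improve the known tables for small $k$. We have also not determined $m(N)$ asymptotically for every individual length. Theorem~\ref{thm:transfer} reduces lower bounds for that question to the study of pure products with restricted exponents.

\appendix
\part*{Appendix}
\section{Missing Proofs}

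We use the following standard results.
\begin{itemize}
\item \emph{Azuma's inequality.} If $X$ is a sum of martingale differences bounded in absolute value by constants $c_s$, then $\Pr[|X|>y]\le2\exp(-y^2/(2\sum c_s^2))$.
\item \emph{Hoeffding's inequality.} If $X$ is a sum of independent variables with values in intervals of lengths $c_s$, then $\Pr[X-\mathbb EX>y]\le\exp(-2y^2/\sum c_s^2)$.
\item \emph{The prime number theorem.} For every fixed $B$, both $\sum_{\ell\le y,\ \ell\text{ prime}}\log\ell$ and $\log\operatorname{lcm}(1,\dots,\lfloor y\rfloor)$ equal $y+o(y/\log^By)$.
\end{itemize}

\subsection{Proof of Boyd's bound (Theorem~\ref{thm:boyd})}\label{app:boyd}

We give the proof for a partition of $\{0,\dots,N-1\}$ into $b\ge2$ classes with equal power sums in all degrees below $k$, where $k\ge1$. Theorem~\ref{thm:boyd} is the case $b=2$.

Since $\ell\nmid N$, the residue classes modulo $\ell$ have two consecutive sizes, and both occur. One of these sizes is not divisible by $b$. So there are two classes $I,I'$ of the partition that meet some residue class in different numbers of elements. Put $P=\sum_{i\in I}x^i-\sum_{i\in I'}x^i$. Then $x^\ell-1$ does not divide $P$.

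We have $P(1)=0$, and the $\ell$th cyclotomic polynomial is irreducible. Hence $P(\zeta)\neq0$ for every primitive $\ell$th root of unity $\zeta$. Write $P=(1-x)^kW$ with $W\in\Z[x]$. The product $\prod_\zeta W(\zeta)$ is a nonzero integer, and $\prod_\zeta(1-\zeta)=\ell$. Therefore
\[
 \ell^k\le\prod_\zeta|P(\zeta)|\le N^{\ell-1}.\tag*{\qed}
\]

\subsection{Proof of the small filter (Lemma~\ref{lem:filter})}

Put $\eta=\beta^2/(4k)$, $\rho=e^{-\eta}$ and $R=\lceil2/\eta^2\rceil\le33k^2/\beta^4$. The polynomial
\[
 \varphi(x):=(1-x)\sum_{j=0}^{R-1}\rho^jx^j=\frac{(1-x)(1-\rho^Rx^R)}{1-\rho x}
\]
has degree $R$ and constant term $1$. For $|z|=1$ we have
\[
 |1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2\ge\rho|1-z|^2 .
\]
Also $\rho^R\le1/(\eta R)\le\eta/2$. Hence $|\varphi(z)|\le e^{\eta/2}(1+\eta/2)\le e^\eta$.

Let $A(x)=\prod_{h=1}^k\varphi(x^{a_h})$. This is a multiple of $H$ with constant term $1$ and degree $S=RD$. By Parseval's identity,
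\[
 1+\sum_{j\ge1}A_j^2\le\max_{|z|=1}|A(z)|^2\le e^{2k\eta}=e^{\beta^2/2}\le1+\beta^2.\tag*{\qed}
\]

\subsection{Proof of bounded error (Lemma~\ref{lem:bounded})}\label{app:bounded}

Call a position \emph{reserved} if its sign is prescribed, and \emph{free} otherwise. Run Algorithm~\ref{alg:ef} with $Y=0$, filter $A$ and horizon $T$. At a reserved position, emit the prescribed sign. At a free position, emit $q_i=\sign(p_i+\xi_i)$, where the $\xi_i$ are independent and uniform on $[-1,1]$.

The output $\tilde Q$ is a multiple of $A$, hence of $H$, and has degree at most $S+T-1=N-1$. Property (i) follows from \eqref{eq:virtual}. We show that (ii) holds with positive probability.

Let $\tau$ be the first $i<T$ with $|p_i|>1$, and let $\tau=T$ if there is none. For $0\le i<N$ write
\[
 \sum_{s<\min(i,\tau)}A_{i-s}\,e_s=X_i+X_i',
\]
where $X_i$ collects the free positions $s$ and $X_i'$ the reserved ones. For $s<\tau$ we have $|e_s|\le2$. At most one reserved $s$ satisfies $1\le i-s\le S$, so $|X_i'|\le2\beta\le1/2$.

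Both $p_s$ and the event $\{s<\tau\}$ are determined by $\xi_0,\dots,\xi_{s-1}$. On this event a free $q_s$ has conditional mean $p_s$, so $e_s$ has conditional mean zero. Thus $X_i$ is a sum of martingale differences bounded by $2|A_{i-s}|$, and Azuma's inequality gives
\[
 \Pr\big[|X_i|>1/2\big]\le2\exp\Big(-\frac1{32\beta^2}\Big)=\frac2{N^2}.
\]
With probability at least $1-2/N>0$, we therefore have $|X_i+X_i'|\le1$ for all $i<N$.

Fix such an outcome. If $\tau<T$, then $|p_\tau|=|X_\tau+X_\tau'|\le1$, a contradiction. So $\tau=T$, and \eqref{eq:virtual} gives $|\tilde Q_i|=|X_i+X_i'|\le1$ for $T\le i<N$. \qed

\subsection{Proof of the odd tail (Lemma~\ref{lem:odd})}\label{app:odd}

Run Algorithm~\ref{alg:ef} with input $Y=\tilde Q$, filter $H$ and horizon $N-D\ge T$. Let every compressor round to a nearest odd integer. Call the output $Z$. It is a real multiple of $H$ of degree less than $N$.

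All errors lie in $[-1,1]$, so every coefficient of $Z$ has absolute value at most $1+L$. The first $T$ inputs are already odd integers. Hence the first $T$ errors vanish, and these coefficients are unchanged. By \eqref{eq:virtual}, the first $N-D$ coefficients of $Z$ are odd integers. It remains to show the same for the last $D$.

Write $Z=HV$ with $V\in\R[x]$ and $\deg V<N-D$. Since $H(0)=1$, the power series $1/H$ has integer coefficients. The polynomial $V=Z/H$ is determined by the first $N-D$ coefficients of $Z$, so $V\in\Z[x]$, and hence $Z\in\Z[x]$.

By Assumption~\ref{asm:parity}, $U_N=HV_0$ in $\mathbb F_2[x]$, where $\deg V_0<N-D$. Over $\mathbb F_2$, the polynomials $HV$ and $HV_0$ agree modulo $x^{N-D}$. Since $H$ is invertible modulo $x^{N-D}$, the degree bounds give $V=V_0$ over $\mathbb F_2$. Therefore $Z\equiv U_N\pmod2$. \qed

\subsection{Proof of the transfer theorem (Theorem~\ref{thm:transfer})}\label{app:transfer}

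\paragraph{The polynomial $G$.}
Put $g=4k^3$. Map each set $I\subseteq\{0,\dots,g-1\}$ to the vector $\big(\sum_{i\in I}\binom ij\big)_{0\le j<k}$. Entry $j$ is an integer between $0$ and $\binom g{j+1}\le g^k$, so there are at most $(g+1)^{k^2}$ such vectors. This is less than $2^g$, because $4k^3+1<16^k$. Hence two distinct sets have the same vector, and the difference of their generating polynomials is divisible by $(1-x)^k$. Dividing this difference by its lowest term gives
\[
 G=1+\sum_{j=1}^gG_jx^j,\qquad G_j\in\{-1,0,1\},\qquad(1-x)^k\mid G .
\]

\paragraph{Reserved positions.}
Take $S$ and $T=N-S$ as in Lemma~\ref{lem:bounded}. Then $S\le2^{18}k^2D\log^2N$, so \eqref{eq:size} gives
\begin{equation}\label{eq:room}
 N\ge5g^2S^2L .
\end{equation}
In particular $T\geq1$. The number $L$ is even, because $H(1)=0$.

A \emph{move} is a triple $(i,\sigma,w)$ with $T\le i<N$, $\sigma\in\{-1,1\}$ and $w\in\{1,\dots,L/2\}$. There are $K=SL$ moves. Give them distinct integer labels $\alpha$ with $gK<\alpha\le(g+1)K$. For the move $(i,\sigma,w)$ with label $\alpha$, and for each $j\ge1$ with $G_j\ne0$, reserve the position
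\[
 i-2S\alpha j\qquad\text{and prescribe the sign }\sigma G_j .
\]
These positions are smaller than $T$. They are at least $N-S-2Sg(g+1)K$, which is nonnegative by \eqref{eq:room}.

The products $\alpha j$ with $1\le j\le g$ are all distinct. Indeed, $\alpha j=\alpha'j'$ with $j<j'$ would give $\alpha/\alpha'=j'/j>1+1/g$, whereas any two labels have ratio less than $1+1/g$. Two tail positions differ by less than $S$. So the positions reserved for different pairs $(\alpha,j)$ are more than $S$ apart.

\paragraph{Removing the error.}
Apply Lemma~\ref{lem:bounded} with these prescribed signs, and then Lemma~\ref{lem:odd}. We obtain a multiple $Z$ of $(1-x)^k$ of degree less than $N$. Its first $T$ coefficients are $\pm1$ and agree with the prescribed signs. Its other coefficients $Z_i$ are odd, with $|Z_i|\le L+1$.

To \emph{apply} the move $(i,\sigma,w)$ with label $\alpha$, subtract
\[
 2\sigma\,x^i\,G(x^{-2S\alpha}).
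\]
This is a polynomial divisible by $(1-x)^k$. The subtraction changes coefficient $i$ by $-2\sigma$. At each position reserved for the move, it changes $\sigma G_j$ to $-\sigma G_j$. No other coefficient changes.

For each $T\le i<N$, apply the moves $(i,\sign Z_i,w)$ with $1\le w\le(|Z_i|-1)/2$. Coefficient $i$ becomes $\sign Z_i$. Different moves have disjoint reserved positions, so each earlier coefficient is flipped at most once. The result is a Littlewood polynomial of length $N$ and order at least $k$. \qed

\subsection{Proof of the small pure product (Lemma~\ref{lem:product})}

For $|z|=1$, Hadamard's inequality for the Vandermonde matrix with nodes $1,z,\dots,z^{t-1}$ gives
\begin{equation}\label{eq:vdm}
 \prod_{a=1}^{t-1}|1-z^a|^{t-a}\le t^{t/2}.
\end{equation}
Put $r=2(k+t)/(t(t-1))$. Independently for $1\le a<t$, round $r(t-a)$ up or down to an integer $\mu_a$ with mean $r(t-a)$. Let
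\[
 H=\prod_{a=1}^{t-1}(1-x^a)^{\mu_a}.
\]
The means add up to $k+t$, so the number of factors always lies between $k$ and $k+2t$. By Bertrand's postulate there is a prime $\nu$ with $t(k+2t)<\nu\le2t(k+2t)$. In particular $\nu>D$ and $\nu>t$.

Let $z\ne1$ be a $\nu$th root of unity. For $1\le a<t$ we have $4/\nu\le|1-z^a|\le2$, so $\big|\log|1-z^a|\big|\le\log\nu$. By \eqref{eq:vdm},
\[
 \mathbb E\log|H(z)|\le\frac{rt}2\log t=\frac{(k+t)\log t}{t-1}.
\]
By Hoeffding's inequality, $\log|H(z)|$ exceeds its mean by more than $\sqrt t\log^{3/2}\nu$ with probability at most $\nu^{-2}$. Fix a rounding for which this happens at none of the $\nu-1$ points $z$.

Since $H(1)=0$ and $D<\nu$, the Cauchy--Schwarz inequality and the discrete Parseval identity give
\[
 L\le\sqrt\nu\,\max_{z^\nu=1,\ z\ne1}|H(z)| .
\]
Taking logarithms and using $\frac12\log\nu\le\sqrt t\log^{3/2}\nu$ proves the lemma. \qed

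\subsection{Proof of the optimal order (Theorem~\ref{thm:main})}\label{app:main}

Put $\lambda=\log n$ and $\delta=(\log\lambda)^{-B}$, and let $n$ be large.

\paragraph{Upper bound.}
By the prime number theorem, the product of the primes up to $(1+\delta)\lambda$ exceeds $n$. So for every $N\le n$, one of these primes does not divide $N$. The function $(y-1)/\log y$ is increasing for $y>1$. Theorem~\ref{thm:boyd} therefore gives $m(N)\le(1+\delta)\lambda^2/\log\lambda$.

\paragraph{Lower bound.}
Apply Lemma~\ref{lem:product} with
\[
 t=\lfloor(1-\delta)\lambda\rfloor,\qquad k=\lfloor(1-3\delta)\lambda^2/\log\lambda\rfloor .
\]
Let $k'\ge k$ be the number of factors of the resulting $H$. Both $k'$ and $D$ are $O(\lambda^3)$. For large $n$,
\[
 \frac{k\log t}{t-1}\le\frac{(1-3\delta)\lambda^2}{(1-\delta)\lambda-2}\le(1-\delta)\lambda,
\]
and so
\begin{equation}\label{eq:L}
 \log L\le(1-\delta)\lambda+O\big(\sqrt\lambda\log^{3/2}\lambda\big)\le(1-\delta/2)\lambda .
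\end{equation}

Let $M=\operatorname{lcm}(1,\dots,t-1)$, and let $J$ be the least power of two larger than $k'$. Then $\log J=O(\log\lambda)$. By the prime number theorem, $\log(JM)=(1-\delta)\lambda+o(\delta\lambda)$, so $JM\le n$. Let $N$ be the largest multiple of $JM$ that is at most $n$. Then $N\ge n/2$, and \eqref{eq:L} gives \eqref{eq:size} with $k'$ in place of $k$.

Each of the $k'+1$ binomial factors of $(1-x)H$ divides $1-x^M$. Hence, in $\mathbb F_2[x]$,
\[
 (1-x)H\ \big|\ (1-x^M)^J=1-x^{JM}\ \big|\ 1-x^N=(1-x)U_N .
\]
This is Assumption~\ref{asm:parity}. Theorem~\ref{thm:transfer} gives $m^*(n)\ge m(N)\ge k$.

\paragraph{Inversion.}
For an arbitrary large $k$, let $n=N^*(k)$ and $\lambda=\log n$. Then $m^*(n-1)<k\le m^*(n)$, so $k\sim\lambda^2/\log\lambda$. It follows that $\log k\sim2\log\lambda$, and hence $\lambda^2\sim(k\log k)/2$. \qed

\subsection{Proof for powers of two (Theorem~\ref{thm:two})}

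The upper bound is Theorem~\ref{thm:boyd} with $\ell=3$.

For the lower bound we use an inequality of Gelfond \cite{gelfond}, whose short proof we include. For $z=e^{2\mathrm i\theta}$,
\[
 |1-z|^2|1-z^2|=16|\sin^3\theta\cos\theta|\le3^{3/2}.
\]
With $w_h=|1-z^{2^h}|\le2$, this gives
\[
 \prod_{h=0}^{u-1}w_h=w_0^{1/3}w_{u-1}^{2/3}\prod_{h=0}^{u-2}(w_h^2w_{h+1})^{1/3}\le2\cdot3^{(u-1)/2}.
\]

Let $C>0$ be a constant and let $j$ be large. Put
\[
 u=\lceil\sqrt j\,\rceil,\qquad r=\Big\lfloor\frac{j\log_34-C\sqrt j}{u}\Big\rfloor,\qquad H=\prod_{h=0}^{u-1}(1-x^{2^h})^r .
\]
Here $k=ur$, $r\le2\sqrt j$, $D<r2^u$ and $L\le\sqrt{D+1}\,2^r3^{k/2}$. For $N=2^j$, the logarithm of the right side of \eqref{eq:size} is therefore at most
\[
 \tfrac k2\log3+O(\sqrt j)\ \le\ j\log2-\tfrac C2\sqrt j\,\log3+O(\sqrt j),
\]
with an implied constant independent of $C$. So \eqref{eq:size} holds if $C$ is large enough.

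Modulo $2$ we have $H=(1+x)^D$ and $U_N=(1+x)^{N-1}$. Since $D<N$, Assumption~\ref{asm:parity} holds. Theorem~\ref{thm:transfer} gives $m(2^j)\ge ur=j\log_34-O(\sqrt j)$. \qed

\subsection{Proof for more classes (Theorem~\ref{thm:classes})}

Appendix~\ref{app:boyd} covers every $b$, so the upper bound follows as in Appendix~\ref{app:main}.

For the lower bound, let $\mathbf u_1,\dots,\mathbf u_b$ be the standard basis of $\R^b$, and let $\one$ be the all-ones vector. Represent class $c$ by the symbol $\bs_c=b\mathbf u_c-\one$. The symbols lie in the space $\mathcal V$ of vectors with coordinate sum zero. An assignment $i\mapsto c_i$ has equal power sums in all degrees below $k$ exactly when every coordinate of $\sum_i\bs_{c_i}x^i$ is divisible by $(1-x)^k$. The odd integers are replaced by
\[
 \Lambda=\Big\{b\mathbf z-\one:\ \mathbf z\in\Z^b,\ \sum_cz_c=1\Big\},
\]
the set of integer points of $\mathcal V$ with all coordinates congruent to $-1$ modulo $b$.

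We claim that such an assignment of length $N\ge3$ exists whenever $H$ satisfies Assumption~\ref{asm:product}, $H$ divides $U_N$ in $(\Z/b\Z)[x]$, and \eqref{eq:size} holds with a large constant $C_b$ in place of $2^{43}$. We run the same three rounds with $\mathcal V$-valued inputs and errors.

\paragraph{First round.}
Take $\beta^2=1/(16b^2\log N)$ in Lemma~\ref{lem:filter}. At a free position with $\|p_i\|_\infty\le1$, emit $\bs_c$ with probability $(1+p_{i,c})/b$. The mean of this symbol is $p_i$. If $\|p_i\|_\infty>1$, emit any symbol. Before this first happens, all errors have sup-norm at most $b$.

Apply Appendix~\ref{app:bounded} to each coordinate. The reserved contribution is at most $b\beta\le1/2$. The free contribution exceeds $1/2$ in absolute value with probability at most $2\exp(-1/(8b^2\beta^2))=2/N^2$. As $N>2b$, a union bound gives an output with the prescribed symbols whose tail coefficients have sup-norm at most $1$.

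\paragraph{Second round.}
Given $p\in\mathcal V$, round the coordinates of $(p+\one)/b$ up or down so that their sum remains $1$. Call the result $\mathbf z$, and emit $b\mathbf z-\one$. This compressor fixes $\Lambda$ and has error at most $b$ in sup-norm.

Apply Appendix~\ref{app:odd} to each coordinate, with $-U_N$ modulo $b$ in place of $U_N$ modulo $2$. The degree bound on $V_0$ still holds, since $H$ has leading coefficient $\pm1$. It follows that every tail coefficient of the output lies in $\Lambda$ and has sup-norm at most $1+bL$. Such a coefficient can be written as
\[
 b\mathbf z-\one=\bs_1+\sum_{c\ge2}z_c(\bs_c-\bs_1),\qquad|z_c|\le L+1 .
\]

\paragraph{Third round.}
Provide $L+1$ moves for each tail position $i$ and each ordered pair $c\ne c'$, so that $K=b(b-1)(L+1)S$. Label the moves and reserve their positions as in Appendix~\ref{app:transfer}. There is room for them if $N\ge S+2Sg(g+1)K$, which holds when $C_b$ is large.

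For such a move, prescribe $\bs_c$ where $G_j=1$ and $\bs_{c'}$ where $G_j=-1$. Subtracting $(\bs_c-\bs_{c'})x^iG(x^{-2S\alpha})$ exchanges these two symbols at the reserved positions and subtracts $\bs_c-\bs_{c'}$ from coefficient $i$. The moves therefore suffice to turn every tail coefficient into $\bs_1$. This proves the claim.

\paragraph{Choice of the length.}
Take $H$, $k'$ and $M$ as in Appendix~\ref{app:main}. Replace $J$ by $b^{s+1}$, where $s$ is the least integer with $2^s>k'$. We still have $\log J=O(\log\lambda)$. So the largest multiple $N\le n$ of $JM$ is at least $n/2$, and it satisfies the size condition by \eqref{eq:L}.

For $1\le i\le k'$, the integer $\binom Ji=\frac Ji\binom{J-1}{i-1}$ is divisible by $b$, because every prime occurs in $i$ with exponent at most $s$. Expanding $y^J-1$ in powers of $y-1$ shows that $(y-1)^{k'+1}$ divides $y^J-1$ modulo $b$. Put $y=x^M$. Then $(1-x)H$ divides $1-x^N$ modulo $b$. Since $1-x$ is not a zero divisor in $(\Z/b\Z)[x]$, the polynomial $H$ divides $U_N$ modulo $b$. The claim gives
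\[
 m_b^*(n)\ge\lfloor(1-3\delta)\lambda^2/\log\lambda\rfloor.\tag*{\qed}
\]

\end{document}
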